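\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}_{\rm I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fH}{\mathbf{H}}
\newcommand{\dep}{\mathsf{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Identification for ISI Gaussian Channels Unknown to the Sender}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic identification over peak-limited Gaussian channels with inter-symbol interference (ISI) when only the receiver knows the impulse response, which may have spectral nulls. One codebook of size $2^{(n\log n)R}$ must serve a whole class of responses with up to about $n^\kappa$ bounded taps. For $\kappa<1$, the sender need not know where the spectrum is weak: a class with a worst distribution of gains has the capacity of its worst member. For an arbitrary class with $\kappa<1$, the loss is at most $\kappa/4$ and at most a factor of two, so there is none for $\kappa=0$. For longer memory we prove that lossless universal codes do not exist. For every $\kappa>1$ and $R\in(0,1/2)$ we give two classes of capacity $R$, with gains polynomially small in $n$, whose union has strictly smaller capacity. This happens although one codebook of rate $R$ has unbounded minimum distance on every member. In a family of such examples with $R\to0$, the capacity of the union is asymptotically $R/2$.
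\end{abstract}

\section{Introduction}

An identification receiver selects one message and tests whether it was sent \cite{AD89}. With a deterministic encoder, $n$ uses of a Gaussian channel support about $2^{(n\log n)R}$ messages \cite{SPBD}. For white noise, the achievable $R$ was raised from $1/4$ to $3/8$ by galaxy codes \cite{Galaxy}, and then to the optimal value $1/2$ \cite{CDBW}. The value $1/2$ also holds for Gaussian noise with memory \cite{HB}. In these results the capacity equals the \emph{packing rate}: identification is as easy as keeping the noiseless outputs a constant distance apart.

Salariseddigh and Deppe \cite{SD} introduced identification over Gaussian channels with inter-symbol interference (ISI) whose channel impulse response (CIR) has $n^\kappa$ taps. For $\kappa<1/2$ and a spectrum bounded away from zero, they placed the capacity between $(1-2\kappa)/4$ and $1+\kappa$. Related bounds cover colored noise \cite{SDcol}, MIMO channels \cite{SDmimo} and full-rank linear channels \cite{RR}.

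The codebook of \cite{SD} depends on the CIR only through a lower bound on its spectrum, so it serves many channels at once. That paper observes that spectral nulls break this construction, and leaves open the trade-off between channel uncertainty and codebook structure. We formulate this as a compound problem with channel knowledge at the receiver. In message transmission, compound Gaussian channels are classical \cite{RV}, and at high signal-to-noise ratio one code can serve all parallel channels of a given mutual information \cite{TV}. In identification, a universal code is known for white noise without ISI \cite{CDBW}. We show how far universality extends to frequency-selective channels, and that it fails in general.

\begin{itemize}[leftmargin=*]
\item \textbf{Unknown Nulls:} For $\kappa<1$ we find the exact capacity of every class that has a worst distribution of gains. The positions of the weak frequencies do not matter.
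\item \textbf{Universal Codes:} For $\kappa<1$, one codebook achieves every rate below $\max\{R/2,R-\kappa/4\}$ on all channels of capacity at least $R$.
\item \textbf{A Converse Below the Packing Rate:} For every $\kappa>1$ there are classes on which every common codebook loses rate, although their packing rate suffers no loss. This is our main result. To our knowledge, earlier converses for these channels compare two codewords at a time, and so cannot detect this loss.
\item \textbf{Memory Scale:} Two gain distributions that lose almost half of the rate for $\kappa>1$ lose almost nothing for $\kappa<1$.
\end{itemize}

\textbf{Notations:} Logarithms are natural, $\ell=\ln n$, and $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $x_S$ is the restriction of $x$ to $S$. The letter $Z$ denotes standard Gaussian noise, $N(\mu,\Sigma)$ a Gaussian law, $D(\cdot\|\cdot)$ relative entropy, and $C$ a constant independent of $n$. The spectrum of a CIR is $H(\omega)=\sum_kh_ke^{-\mathrm{i}k\omega}$. Throughout, $n$ is sufficiently large.

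\section{System Model and Coding Preliminaries}

\subsection{Classes of Gaussian Channels with ISI}
As in \cite{SD}, a real CIR $h=(h_k)_{k=0}^{K-1}$ defines the channel
\[
Y=\fH x+Z,\qquad x\in[-1,1]^n,
\]
where $\fH$ is the $(n+K-1)\times n$ convolution matrix. Other values of the peak amplitude and noise variance only multiply the gains by a constant.

A \emph{class} is a sequence $\cH=(\cH_n)$ of nonempty sets of CIRs. It has \emph{ISI rate} $\kappa$ if, uniformly over $\cH_n$, we have $K\le n^{\kappa+o(1)}$ and $|h_k|\le L$ for a constant $L$. Any fixed $K$ has ISI rate $0$.

\subsection{Identification Coding}
\begin{definition}[Compound Code]
An $(n,M,e_1,e_2)$-code for $\cH$ consists of codewords $c_1,\dots,c_M\in[-1,1]^n$ and decoding sets $\mathsf D_i^h$, such that for all $h\in\cH_n$ and $i\ne j$,
\[
\Pr(\fH c_i+Z\notin\mathsf D_i^h)\le e_1,\quad \Pr(\fH c_j+Z\in\mathsf D_i^h)\le e_2 .
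\]
\end{definition}

\begin{definition}[Capacities]
The capacity $\CC(\cH)$ is the supremum of the $R$ for which, for all $e_1,e_2>0$ and all large $n$, there is a code with $M\ge n^{Rn}$. The \emph{informed} capacity $\CC^*(\cH)\ge\CC(\cH)$ is defined in the same way, except that the codewords may depend on $h$.
\end{definition}

We use four elementary facts.
\begin{itemize}[leftmargin=*]
\item \textbf{F1.} If $A^TA\preceq B^TB$, then $Ax+Z$ can be simulated from $Bx+Z$. Indeed $A=QB$ with $\|Q\|\le1$, and one adds the missing noise.
\item \textbf{F2.} Thresholding a randomized test at $1/2$ at most doubles its errors. We therefore allow randomized tests.
\item \textbf{F3.} In dimension at most $n$, a ball of radius $O(\sqrt n)$ meets at most $(C/r)^n$ cubes of a grid of side $r\le1$. A known translation does not affect a code. So codewords of norm $O(\sqrt n)$ can be made to obey the peak constraint by keeping a fraction $C^{-n}$ of them.
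\item \textbf{F4.} If $e_1+e_2<1$, then $\|\fH(c_i-c_j)\|\ge\delta_0$ for $i\ne j$, where $\delta_0>0$ depends only on $e_1+e_2$. This follows from the total variation distance between two Gaussians.
\end{itemize}

\section{Identification Capacity Without Channel Knowledge at the Sender}

Two questions guide this section.
\begin{itemize}[leftmargin=*]
\item \textbf{Location of the Nulls:} Must the sender know which frequencies are weak?
\item \textbf{Shape of the Spectrum:} Can one codebook serve all channels of a given capacity?
\end{itemize}

\subsection{Main Results}
Call $\dep(g)=\max\{0,\frac12+\log_ng\}$ the \emph{depth} of a gain $g$. Informally, $n$ uses of this gain resolve amplitudes down to $n^{-\dep(g)}$. The \emph{profile} $\rho_h(u)$ of a CIR is the fraction of frequencies $\omega$ with $\dep(|H(\omega)|)>u$. Its mean depth is
\[
\Gamma(h)=\int_0^\infty\!\rho_h(u)\,du=\frac1{2\pi}\int_{-\pi}^{\pi}\!\dep(|H(\omega)|)\,d\omega .
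\]

\begin{theorem}\label{T1}
Let $\cH$ have ISI rate $\kappa<1$, and put $\rho(u)=\liminf_n\inf_{h\in\cH_n}\rho_h(u)$. Then
\[
\int_0^\infty\!\rho(u)\,du\le\CC(\cH)\le\CC^*(\cH)=\liminf_n\inf_{h\in\cH_n}\Gamma(h).
\]
All of these are equal if the class has a worst profile, that is, if $\Gamma(h^{(n)})\to\int\rho$ for some $h^{(n)}\in\cH_n$.
\end{theorem}

\begin{theorem}\label{T2}
Let $\cH$ have ISI rate $\kappa<1$, and put $\psi(u)=\max\{u/2,\,u-\kappa/4\}$. Then
\begin{align*}
\CC(\cH)&\ge\liminf_n\inf_{h\in\cH_n}\frac1{2\pi}\int_{-\pi}^\pi\psi\big(\dep(|H(\omega)|)\big)\,d\omega\\
&\ge\psi(\CC^*(\cH)).
\end{align*}
In particular, $\CC(\cH)=\CC^*(\cH)$ for every class with $\kappa=0$.
\end{theorem}

\begin{remark}
Theorem~\ref{T1} includes the following cases, for all $\kappa<1$.
\begin{itemize}[leftmargin=*]
\item \textbf{No nulls:} If $1/L\le|H|\le L$, the capacity is $1/2$. This case also follows from \cite{CDBW} by inverting the channel.
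\item \textbf{Arbitrary nulls:} The class of all CIRs with $\sum_k|h_k|\le L$ and $|h_0|\ge1/L$ has capacity $1/2$. By Jensen's formula the mean of $\ln|H|$ is at least $-\ln L$, so $\rho=1$ on $[0,1/2)$.
\item \textbf{Stop bands:} Suppose that each member has $|H|\ge1/L$ on a fraction $\beta$ of the band, placed anywhere. Then $\CC\ge\beta/2$. Equality holds if some members have $|H|\le L$ everywhere and $|H|\le n^{-1/2}$ outside a fraction $\beta+o(1)$.
\end{itemize}
\end{remark}

We now define the classes for the converse. Fix
\begin{equation}\label{par}
0<\theta<\alpha<\tfrac16,\qquad \theta\le R,\qquad R-\theta+2\alpha<\tfrac12 .
\end{equation}
Put $\beta=\theta/\alpha$, $s=\lceil\beta n/2\rceil$, $J=\lceil n^{2\alpha}\rceil$, $g_0=n^{R-\theta-1/2}$ and $g_1=g_0\sqrt J$.

Let $F=\lfloor(n-1)/2\rfloor$. For $j\in[F]$, let $\hat x_j\in\RR^2$ hold the coordinates of $x\in\RR^n$ along the normalized cosine and sine of frequency $2\pi j/n$. For $S\subset[F]$, the orthogonal projector $\Pi_S$ onto these frequencies is circulant. Let $p^S\in\RR^n$ be its first column.
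\begin{itemize}[leftmargin=*]
\item \textbf{Flat class $\cF$:} the single tap $h_0=n^{R-1/2}$.
\item \textbf{Comb class $\cN$:} for each $S$ with $|S|=s$, the CIR
\[
h^S=g_0\,(1,\underbrace{0,\dots,0}_{n-1},\underbrace{p^S,\dots,p^S}_{J+1}).
\]
\end{itemize}
Appendix~\ref{A.comb} shows that $h^S$ has $\sup|H|\le1$ and
\begin{equation}\label{gram}
g_0^2I+g_1^2\Pi_S\preceq\fH^T\fH\preceq g_0^2\ell^3I+g_1^2\Pi_S .
\end{equation}
So a comb has depth about $R-\theta$ everywhere, and additional depth $\alpha$ on a fraction $\beta$ of the frequencies. The class $\cF\cup\cN$ has ISI rate $1+2\alpha$.

\begin{theorem}\label{T3}
Under \eqref{par}, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\CC(\cF)=\CC(\cN)=\CC^*(\cF\cup\cN)=R$.
\item There is a codebook in $[-1,1]^n$ of size $n^{(R-o(1))n}$ with $\|\fH(c_i-c_j)\|\ge\ln n$ for all $i\ne j$ and all channels of $\cF\cup\cN$.
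\item Nevertheless,
\[
\CC(\cF\cup\cN)\le R-\frac\theta2+\frac{6\theta^2}\alpha ,
\]
and this bound holds for any fixed errors with $e_1+e_2<1$.
\item If $\theta=R$, then $\frac R2\le\CC(\cF\cup\cN)\le(\frac12+6\beta)R$.
\end{enumerate}
\end{theorem}

\begin{remark}
Given any $\kappa>1$ and $R\in(0,1/2)$, take $\alpha$ small and $\theta<\min\{R,\alpha/12\}$. Then (c) is strictly below $R$. With $\alpha$ fixed and $\theta=R\to0$, part (d) shows that adding one ISI-free channel of the same capacity asymptotically halves the capacity of $\cN$.
\end{remark}

The halving needs memory of at least about the block length.

\begin{theorem}\label{T4}
Let $0<2R<\alpha$ and $\beta=R/\alpha$. Let $\cN'$ have ISI rate $\kappa<1$ and satisfy $\liminf_n\inf_{h\in\cN'_n}\rho_h(u)\ge\beta$ for all $u<\alpha$. Then $\CC(\cF\cup\cN')\ge(1-2\beta)R$.
\end{theorem}

For $\beta<1/16$ this exceeds the upper bound in Theorem~\ref{T3}(d). Section~\ref{S.ach} contains the constructions and Section~\ref{S.conv} the upper bounds.

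\subsection{Achievability}\label{S.ach}

\textbf{Reduction to Parallel Channels:} Let $\kappa<1$, and pad all CIRs to a common length $K$. Use a cyclic prefix of length $K-1$ on a block of length $N=n-K+1$. In the real Fourier basis, after the receiver removes the phases, we obtain
\begin{equation}\label{parallel}
y_j=g^{(j)}x_j+z_j,\qquad j\in[N].
\end{equation}
Here the $g^{(j)}$ are the values of $|H|$ at the DFT frequencies, ordered along $[0,\pi]$. Since $|H|^2$ is a polynomial of degree less than $K$ in $\cos\omega$, it has at most $K$ monotone pieces there. Hence the average of a bounded monotone function of the gains equals its integral over frequency up to $O(K/n)$. Also $|H|\le LK\le n$, so all depths are at most $3/2$. By F3, codewords of norm $O(\sqrt n)$ suffice.

\textbf{Codebook Construction:} We use three lemmas, proved in Appendix~\ref{A.codes}. The first is a version of the layered codes of \cite{Galaxy,CDBW}, built from Behrend's spheres \cite{Behrend}.

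\begin{lemma}[Digit Code]\label{L.digit}
Let $m,\nu\ge1$, $q\ge2$ and $Q=q^\nu$. There is a set $\mathsf A\subset\{0,\dots,Q-1\}^m$ of size at least $Q^mC^{-\nu m}(mQ^2)^{-\nu}$ with the following property. Each $a\in\mathsf A$ has vectors $u_1(a),\dots,u_\nu(a)$ of norm at most $1$ such that, for all $a'\in\mathsf A\setminus\{a\}$, we have $\|a-a'\|\ge\sqrt m$ and
\begin{align}
\max_i\ip{u_i(a)}{a-a'}&\ge\|a-a'\|/(2q),\label{dig1}\\
\ip{u_\nu(a)}{a-a'}&=\|a-a'\|^2/(2Q\sqrt m).\label{dig2}
\end{align}
\end{lemma}

\begin{lemma}[Erasure-Proof Layer]\label{L.layer}
Fix $0\le u'<u''$ and $\beta,\epsilon>0$, and let $\beta n\le N\le n$. There is a set $\mathsf L\subset n^{-u''}\mathbb Z^N$ of vectors of norm at most $n^{1/2-u'}/\ell$, with
\[
\ln|\mathsf L|\ge(\beta(u''-u')-\epsilon)\,n\ell
\]
and the following property. For each $c\in\mathsf L$ and $S\subset[N]$ with $|S|\ge\beta n$, there is a list of $O(1)$ vectors $w$, supported on $S$ and with $\|w\|_\infty\le n^{-1/2}$, such that every $x\in\mathsf L\setminus\{c\}$ has
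\[
\ip w{c-x}\ge n^{1/2-u''}\ell^2\quad\text{for some listed }w .
\]
\end{lemma}

\begin{lemma}[Simultaneous Packing]\label{L.gv}
Let $\mathsf X\subset Q^{-1}\mathbb Z^N$ be finite and $\eta\ge1$. Let $\Lambda\subset[1,Q]^N$ be a finite set of vectors $\lambda$ with $\prod_j\lambda_j\ge V$. Then $\mathsf X$ has a subset of size at least $|\mathsf X|V/(|\Lambda|(3e\eta Q)^N)$ in which every nonzero difference $v$ satisfies $\sum_j\lambda_j^2v_j^2>\eta^2N$ for all $\lambda\in\Lambda$.
\end{lemma}

\textbf{Layered Codes (Theorem~\ref{T1}):} Fix depths $0=u_0<\dots<u_r$ and fractions $\beta_i>0$. Suppose that in \eqref{parallel}, for each $i$, the gain is at least $n^{u_i-1/2}$ on a set $S_i$ of at least $\beta_in$ coordinates. We claim that one codebook achieves any rate below
\begin{equation}\label{layers}
\textstyle\sum_i\beta_i(u_i-u_{i-1}),
\end{equation}
whatever the sets $S_i$ are.

Take $\mathsf L_i$ from Lemma~\ref{L.layer} with parameters $(u_{i-1},u_i,\beta_i)$, and send sums of one vector from each layer. To test $c$ in layer $i$, the receiver simulates the gain $g=n^{u_i-1/2}$ on $S_i$. It then checks that $\ip w{gc-y}\le\ell$ for every $w$ in the list of the $i$th component of $c$.

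Each statistic is Gaussian with variance at most $1$. If $c$ was sent, all means are zero, so the type I error vanishes. Otherwise, let $i$ be the first layer in which the sent word differs from $c$. That layer contributes at least $\ell^2$ to one of the means. The later layers have total norm $o(n^{1/2-u_i})$ and contribute $o(1)$. So the type II error vanishes too, and the claim follows.

Now take $u_i=i\delta$ and $\beta_i=\rho(u_i)-\delta$, omitting the layers with $\beta_i\le0$. Letting $\delta\to0$ gives $\CC\ge\int\rho$. An informed sender uses $\rho_h(u_i)-\delta$ instead, rounded down to a multiple of $\delta$. This gives rate $\Gamma(h)-O(\delta)$ uniformly in $h$, with a number of codebooks that does not depend on $n$.

\textbf{Universal Codes (Theorem~\ref{T2}):} Fix $0<\delta<1-\kappa$ and a rate $R'$ below the first bound of the theorem. Split the coordinates into $B=\lfloor N/m\rfloor$ consecutive bands of length $m=\lfloor n^{1-\kappa-\delta}\rfloor$, ignoring the remainder. Let $d_b$ be the least depth in band $b$, rounded down to a multiple of $\delta$. The depths have total variation $O(K)$ and $Km=o(n)$, so
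\begin{equation}\label{bands}
m\textstyle\sum_b\psi(d_b)\ge(R'-2\delta)n .
\end{equation}

Take $\mathsf A$ from Lemma~\ref{L.digit} with $q=\lceil n^\delta\rceil$ and $\nu=\lceil2/\delta\rceil$. The set $\mathsf X=(\mathsf A/Q)^B$ has $Q^{mB}e^{-O(n)}$ elements. Apply Lemma~\ref{L.gv} with $\eta=n^{2\delta}$ and weight $n^{\psi(d_b)}$ on band $b$, for all of the $e^{O(B)}$ patterns $(d_b)$ that satisfy \eqref{bands}. We obtain $n^{(R'-4\delta)n}e^{-O(n)}$ codewords.

Let $v=c-x$ be a nonzero difference of codewords, and put $E_u=\sum_{b:d_b=u}\|v_b\|^2$. Then $\sum_un^{2\psi(u)}E_u>n^{1+4\delta}/2$, while $E_0\le n$. Hence some $u>0$ has
\begin{equation}\label{Eu}
n^{2\psi(u)}E_u\ge n^{1+3\delta}.
\end{equation}

\emph{Decoding.} For each depth $u>0$, the receiver simulates the gain $g=n^{u-1/2}$ on the bands with $d_b=u$. It forms $t_{b,i}=\ip{u_i(Qc_b)}{gc_b-y_b}$. It accepts if, for all $u$ and $i$, both
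\[
\sum_{b:d_b=u}t_{b,\nu}\quad\text{and}\quad\sum_{b:d_b=u}\big(t_{b,i}^2-\|u_i(Qc_b)\|^2\big)
\]
are at most $\sqrt B\,\ell$. There are $O(1)$ such statistics.

\emph{Type I.} Each statistic has mean zero and variance at most $2B$, so Chebyshev's inequality applies.

\emph{Type II.} Take $u$ as in \eqref{Eu}. If $\psi(u)=u/2$, then by \eqref{dig2} the linear statistic has mean $gE_u/(2\sqrt m)\ge\sqrt B\,n^{3\delta}/2$, and its variance is at most $B$. Otherwise $g^2E_u\ge n^{\kappa/2+3\delta}$. By \eqref{dig1}, one quadratic statistic then has mean
\[
\xi\ge g^2E_u/(4\nu q^2)\ge n^{\kappa/2+\delta}/C\gg\sqrt B\,\ell
\]
and variance at most $2B+4\xi$. In both cases the error vanishes.

Letting $\delta\to0$ proves the first bound. The second follows from Theorem~\ref{T1} and the convexity of $\psi$.

\textbf{Codes for Theorem~\ref{T3}:} By \eqref{gram} and F1, the receiver of $h^S$ can simulate parallel channels in the Fourier basis. They have gain $g_0$ on all coordinates and gain $g_1$ on $2s\ge\beta n$ of them. So \eqref{layers} gives $\CC(\cN)\ge R-\theta+\beta\alpha=R$. It also gives $\CC(\cF)\ge R$, and hence the lower bounds in (a).

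For (b), apply Lemma~\ref{L.gv} in the Fourier basis with $Q=\lceil\sqrt n\rceil$, $\mathsf X=Q^{-1}\{0,\dots,Q-1\}^n$ and $\eta=\ell$. As weights take $\sqrt n$ times the gains just described, and $n^R$ for the flat channel. There are at most $2^n$ weight vectors, each with product at least $n^{Rn}$. Then use F3.

For the lower bound in (d), encode the message twice. Use the cosine coordinates for $\cF$ and the sine coordinates for $\cN$. By \eqref{layers}, each half supports every rate below $R/2$.

\textbf{Two Profiles with Short Memory (Theorem~\ref{T4}):} Use \eqref{parallel} and the bands above. From Lemma~\ref{L.layer}, take $\mathsf L_1$ with parameters $(0,R,1-\delta)$ and $\mathsf L_2$ with parameters $(R,u'',\beta-\delta)$, where $u''=\alpha-R-2\delta$. Form codewords $x=x'+x''$ with $x'\in\mathsf L_1$ and $x''\in\mathsf L_2$, using each $x'$ and each $x''$ at most once. The rate is $(1-2\beta)R-O(\delta)$.

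Keep a fraction $e^{-O(n)}$ of the codewords, such that all $x''$ lie in one cube of side $n^{-R}/2$ and each band energy $\|x_b\|^2$ is fixed to within $n^{-2}$. On the flat channel, the tests of $\mathsf L_1$ work as before.

On a channel of $\cN'$, let $S$ be the union of the bands in which all gains are at least $g=n^{\alpha-\delta-1/2}$. Then $|S|\ge(\beta-\delta)n$, and the receiver simulates the gain $g$ on $S$. It first checks that $\ip{c_S}{gc_S-y_S}\le\sqrt n\,\ell$. Write $v=c-x=v'+v''$. This statistic has mean $g\|v_S\|^2/2+o(1)$ and variance at most $n$. So we need only consider words with $\|v_S\|^2\le n^{1-\alpha+2\delta}$.

The entries of $v'$ are multiples of $n^{-R}$, and $\|v''\|_\infty\le n^{-R}/2$. Hence $|v'_j|\le2|v_j|$, and
\[
\|v'_S\|_1\le n^R\|v'_S\|^2\le4n^{1-u''}.
\]
Thus $|\ip w{v'}|\le4n^{1/2-u''}$ for every test vector $w$ of $\mathsf L_2$. The tests $\ip w{gc-y}\le\ell$ therefore reject $x$, because one of them has mean at least $\ell^2-4$. All tests accept $c$ itself with probability $1-o(1)$. Let $\delta\to0$.

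\subsection{Upper Bounds (Converse Proofs)}\label{S.conv}

\textbf{The Packing Bound:} Let $\sigma_i$ be the singular values of $\fH$. In the basis of right singular vectors, tile $\RR^n$ by boxes with sides $\min\{1,\delta_0/(2\sqrt n\sigma_i)\}$. By F4, each box holds at most one codeword. The occupied boxes lie in a ball of radius $2\sqrt n$, whose volume is at most $C^n$. Hence
\begin{equation}\label{pack}
\ln M\le\tfrac12\ln\det(I+n\fH^T\fH)+O(n).
\end{equation}
With \eqref{gram}, this completes Theorem~\ref{T3}(a).

For $\kappa<1$, the matrix in \eqref{pack} is a principal submatrix of a circulant of size $n+K-1$. The eigenvalues of the circulant are samples of $1+n|H|^2$ and are at least $1$, so its determinant is an upper bound. Comparing the resulting sum with its integral gives $\ln M\le(\Gamma(h)+o(1))n\ell$. This completes Theorem~\ref{T1}.

\textbf{Beyond the Packing Bound:} We now prove Theorem~\ref{T3}(c), which also gives the upper bound in (d). A test for $c$ must reject every \emph{mixture} of other codewords. We shall find a codeword $c$ and a comb on which this is impossible. The difficulty is that the mean of the mixture must match $c$ far more precisely than the spacing of the codewords.

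The three lemmas below are proved in Appendix~\ref{A.conv}. A \emph{cross} in $[q]^2$ consists of a \emph{center} and four \emph{arms}: one point on each side of the center in its row, and one on each side in its column.

\begin{lemma}[Crosses]\label{L.cross}
Let $\mathsf B\subset([q]^2)^F$. Let $t$ be the largest size of a set $T\subset[F]$ such that the projection of $\mathsf B$ onto $T$ contains a Cartesian product of crosses. Then $|\mathsf B|\le(8q)^Fq^{6t}$.
\end{lemma}

For a bounded random vector $V$, its \emph{observation at time $\tau$} is $W_\tau=\tau V+\sqrt\tau Z$, with independent noise.

\begin{lemma}[Posterior Means]\label{L.post}
Let $V\in\RR^k$ be bounded. There is a function $\delta_V\ge0$ with $\int_0^\infty\delta_V(\tau)\,d\tau\le\frac12\EE\|V\|^2$ and the following property. If $f(z)$ is the largest acceptance probability among finitely many tests applied to $z+Z$, then
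\[
\EE f(\EE[V|W_\tau])\le\EE f(V)+\sqrt{\delta_V(\tau)}.
\]
\end{lemma}

\begin{lemma}[Smoothing]\label{L.smooth}
Let $k\le n$ and $k\to\infty$. Let $X\in\RR^k$ be bounded, and suppose that $\EE\|X-G\|^2=O(k/\ell^4)$ for some $G\sim N(0,I)$. Let $W_\tau$ be the observation of $X$. For all $\tau$ in a subset of $[1,2]$ of measure bounded away from zero, the law of $\Psi=\EE[X|W_\tau]+W_\tau/n$ has relative entropy $o(k)$ with respect to $N(0,\frac\tau{1+\tau}I)$.
\end{lemma}

Suppose that for some $\epsilon>0$ and infinitely many $n$, there is a code for $\cF\cup\cN$ with $e_1+e_2<1$ and
\begin{equation}\label{big}
\ln M\ge(R-\theta/2+6\theta\beta+\epsilon)\,n\ell .
\end{equation}

\textbf{Step 1 (Localization):} Work in the real Fourier basis, and put $r=n^{\theta-R}\ell^{-2}$ and $b=n^{\alpha-1/2}$. Keep only the codewords in the most populated grid cube of side $r$. By F3, this lowers $\ln M$ by at most $(R-\theta+o(1))n\ell$.

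By \eqref{gram} and F1, the output of $h^S$ can be simulated from the pair $(g_0\ell^{3/2}x+Z',\ g_1\hat x_S+Z)$. Inside the cube, the mean of the first component varies by at most $\ell^{-1/2}$. When testing $c$, we may therefore simulate that component from $c$, at a cost of $o(1)$.

So for every remaining $c$ and every $S$ of size $s$, there is a test on $g_1(\hat x-\hat c)_S+Z$ with errors at most $e_1$ and $e_2+o(1)$. Note that $g_1r\le b$.

\textbf{Step 2 (A Product of Crosses):} Quantize each coordinate with step $\Delta=n^{-R}\ell^{-2}$. This gives digits with at most $q=\lceil n^\theta\rceil$ values. By F4 for the flat channel, distinct codewords have distinct digit strings.

Pass to the largest subcode in which all digits have fixed residues modulo $w=\lceil\ell^3\rceil$, and the at most two coordinates outside the $F$ pairs have fixed digits. This costs $o(n\ell)$. The integer quotients of the digits by $w$ identify the subcode with a set $\mathsf B\subset([q]^2)^F$, and \eqref{big} gives
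\[
\ln|\mathsf B|\ge(\theta/2+6\theta\beta+\epsilon-o(1))\,n\ell .
\]
By Lemma~\ref{L.cross}, the projection of $\mathsf B$ onto some set $T$ contains a product of crosses, where
\begin{equation}\label{tlarge}
t=|T|\ge(\beta+\epsilon/(7\theta))\,n .
\end{equation}

Let $c$ be a codeword that takes all the centers on $T$. For each choice $p=(p_j)_{j\in T}$ of arms, written relative to the centers, fix a codeword $x(p)\ne c$ that takes them. Put $k=2t$ and $\mu=g_1w\Delta/\ell$, so that $\mu\sim bn^{-\theta}$. Then
\begin{equation}\label{vp}
v(p):=g_1(\hat x(p)-\hat c)_T=\mu\ell\,\big(p+e(p)/w\big)\in\RR^k,
\end{equation}
where $\|e(p)\|_\infty\le1$. Also $\|v(p)\|_\infty\le b$, and so $\|v(p)\|^2\le n^{2\alpha}$.

For $S\subset T$ with $|S|=s$, let $f_S(z)$ be the probability that the test for $c$ accepts $z_S+Z$. Put $f=\max_Sf_S$. This function is $1$-Lipschitz, and
\begin{equation}\label{tests}
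f_S(0)\ge1-e_1,\qquad f(v(p))\le e_2+o(1).
\end{equation}

\textbf{Step 3 (Approximating a Gaussian by Rejected Points):} Let $G\sim N(0,I_k)$, with blocks $G_j\in\RR^2$. Put $G'_j=G_j$ if $\|G_j\|_1\le\ell$, and $G'_j=0$ otherwise. The convex hull of the four arms contains the unit ball of $\|\cdot\|_1$. So, given $G$, we can draw the $p_j$ independently with $\EE[\ell p_j|G]=G'_j$. Let $V=v(p)$.

Apply Lemma~\ref{L.post} conditionally on $G$, and average over $G$. This gives a time $\tau_1\le n^{2\alpha}\ell$ for which $U=\EE[V|G,W_{\tau_1}]$ satisfies
\begin{equation}\label{Urej}
\EE f(U)\le e_2+o(1),\qquad\|U\|_\infty\le b .
\end{equation}
The observation carries little information:
\[
I(p;W_{\tau_1}|G)\le\tfrac12\tau_1\EE\|V\|^2\le n^{4\alpha}\ell .
\]
Given $G$, the vector $\xi=\ell p-G'$ has independent centered blocks of norm $O(n^\theta)$. By Hoeffding's lemma, $\ln\EE[e^{\ip y\xi}|G]\le Cn^{2\theta}\|y\|^2$ for all $y$. The variational formula for relative entropy then gives
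\[
\EE\big\|\EE[\xi|G,W_{\tau_1}]\big\|^2\le Cn^{2\theta}I(p;W_{\tau_1}|G)\le Cn^{2\theta+4\alpha}\ell .
\]
This is $o(k/\ell^4)$, because $2\theta+4\alpha<1$ and $k\ge\beta n$. Also $\|\ell e(p)/w\|^2\le k/\ell^4$, and $\EE\|G-G'\|^2=o(k/\ell^4)$. By \eqref{vp},
\[
\EE\|U/\mu-G\|^2=O(k/\ell^4).
\]

\textbf{Step 4 (The Rejected Set Is Large):} Apply Lemma~\ref{L.smooth} to $X=U/\mu$. Observing $X$ at time $\tau$ is equivalent to observing $U$ at time $\tau/\mu^2$. By Lemma~\ref{L.post},
\[
\int_1^2\delta_U(\tau/\mu^2)\,d\tau\le\mu^2n^{2\alpha}\le n^{4\alpha-1}\to0 .
\]
So we can choose $\tau$ such that Lemma~\ref{L.smooth} applies and $\delta_U(\tau/\mu^2)\to0$.

The vector $\mu\Psi$ differs from $\EE[U|W_\tau]$ by $\mu W_\tau/n$, whose expected norm is $o(b)$. With \eqref{Urej}, this gives $\EE f(\mu\Psi)\le e_2+o(1)$, and $\|\mu\Psi\|_\infty\le2b$ with probability $1-o(1)$.

Fix $e'$ with $e_2<e'<1-e_1$, and let
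\[
\mathsf E=\{z\in\RR^k:f(z)\le e',\ \|z\|_\infty\le2b\}.
\]
By Markov's inequality, $\Pr(\mu\Psi\in\mathsf E)$ is bounded away from zero. For any two laws, $P(\mathsf E)\ln(1/\gamma(\mathsf E))\le D(P\|\gamma)+\ln2$. Hence $\gamma=N(0,\frac{\mu^2\tau}{1+\tau}I)$ satisfies
\[
\gamma(\mathsf E)\ge e^{-o(n)}.
\]

\textbf{Step 5 (Choosing the Comb):} The law $\gamma$ is invariant under sign changes of the blocks $z_j\in\RR^2$. So there is a point $z$ such that at least $2^te^{-o(n)}$ sign vectors $\varepsilon\in\{\pm1\}^T$ give $(\varepsilon_jz_j)_j\in\mathsf E$.

The Sauer--Shelah lemma \cite{Sauer,Shelah} states that a set of more than $\sum_{i<s}\binom ti$ sign vectors takes all $2^s$ patterns on some $s$ coordinates. By \eqref{tlarge}, the ratio $s/t$ stays below a constant smaller than $1/2$, so this sum is $2^te^{-\Omega(n)}$. We obtain such a set $S\subset T$, and we choose the channel $h^S$.

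For every sign pattern on $S$, the test for $c$ accepts $(\varepsilon_jz_j)_{j\in S}+Z$ with probability at most $e'$. The same is true when the signs are uniformly random. The $\chi^2$-divergence of that mixture from $N(0,I)$ is
\[
\prod_{j\in S}\cosh\big(\|z_j\|^2\big)-1\le e^{32nb^4}-1\to0,
\]
since $nb^4=n^{4\alpha-1}$. Hence $f_S(0)\le e'+o(1)<1-e_1$. This contradicts \eqref{tests} and proves Theorem~\ref{T3}(c).\hfill$\square$

\section{Conclusions and Outlook}

For ISI rate $\kappa<1$, spectral nulls at unknown positions cost nothing beyond the loss that an informed sender suffers. For $\kappa=0$, the sender needs no channel knowledge at all. For every $\kappa>1$, there are classes of filters with gain at most one whose identification capacity lies strictly below both their informed capacity and their packing rate. By F3, all results also hold under the average power constraint $\|x\|^2\le n$.

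We do not settle whether any loss occurs for $0<\kappa\le1$. For $\kappa<1$, Theorem~\ref{T2} bounds it by $\kappa/4$. Our converse switches single frequencies on and off, which shorter filters cannot do. The largest possible loss for $\kappa>1$ is also open.

\appendices

\section{Spectrum of the Comb Filters}\label{A.comb}
The spectrum of $p^S$ is a sum of normalized Dirichlet kernels centered at distinct DFT frequencies. Each is at most $\min\{1,\pi/(n|\omega|)\}$ at distance $|\omega|$ from its center, so the sum is $O(\ell)$. Hence $h^S$ has $\sup|H|=O(g_0J\ell)=o(1)$ by \eqref{par}.

The noiseless output begins with $g_0x$. It continues with the first $n$ samples of $g_0p^S*x$, then $J$ copies of the circular convolution $g_0\Pi_Sx$, and then the remaining samples of $g_0p^S*x$. Therefore
\[
\|\fH x\|^2=g_0^2\big(\|x\|^2+J\|\Pi_Sx\|^2+\|p^S*x\|^2\big).
\]
Since $\|p^S*x\|\le C\ell\|x\|$, this proves \eqref{gram}.

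\section{Proofs of Lemmas \ref{L.digit}--\ref{L.gv}}\label{A.codes}

\begin{proof}[Proof of Lemma~\ref{L.digit}]
A ball of radius $2\sqrt m$ contains at most $C^m$ integer points. So there is a set $\mathsf D\subset\{0,\dots,q-1\}^m$ with minimum distance at least $2\sqrt m$ and size at least $(q/C)^m$. For digits $e_1,\dots,e_\nu\in\mathsf D$, put $a^{(i)}=\sum_{j\le i}q^{j-1}e_j$ and $a=a^{(\nu)}$.

Each $\|a^{(i)}\|^2$ is an integer in $[0,mQ^2)$. Let $\mathsf A$ be the largest set on which all $\nu$ of these integers are constant. Put $u_i(a)=a^{(i)}/(q^i\sqrt m)$.

Let $i$ be the highest digit in which $a$ and $a'$ differ. The lower digits contribute a vector of norm less than $q^{i-1}\sqrt m$ to $a-a'$, so $\|a-a'\|\ge q^{i-1}\sqrt m$. Moreover $a-a'=a^{(i)}-a'^{(i)}$, and these two vectors have equal norms. Hence $\ip{a^{(i)}}{a-a'}=\|a-a'\|^2/2$, which gives \eqref{dig1}. Likewise, $\|a\|=\|a'\|$ gives \eqref{dig2}.
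\end{proof}

\begin{proof}[Proof of Lemma~\ref{L.layer}]
Fix a small $\delta>0$, and put $k=\lfloor(\beta-\delta)n\rfloor$ and $k'=\lceil\beta n\rceil$. We first choose a subspace in the manner of Kashin \cite{Kashin}.

An $N\times k$ standard Gaussian matrix $G$ has $\|G\|\le3\sqrt n$ with probability $1-o(1)$. Let $v$ be a unit vector and $S$ a set of $k'$ rows. The volume of the $\|\cdot\|_1$-ball gives
\[
\Pr(\|(Gv)_S\|_1\le6c_0n)\le(Cc_0)^{k'},
\]
where $C$ depends only on $\beta$. Take a union bound over $S$ and over a $c_0$-net of the sphere with at most $(3/c_0)^k$ points. Since $k'-k\ge\delta n$, the total tends to zero for a small constant $c_0$.

So there is a matrix $A=G/(3\sqrt n)$ with $\|A\|\le1$ and $\|(Av)_S\|_1\ge c_0\sqrt n\|v\|$ for all $v$ and all $|S|\ge\beta n$. By duality, whenever $\|u\|\le1$ there is a vector $w$ supported on $S$ with $\|w\|_\infty\le n^{-1/2}$ and $A^Tw=c_0u$.

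Take $\mathsf A\subset\mathbb Z^k$ from Lemma~\ref{L.digit} with $q=\lceil n^\delta\rceil$ and $\nu=\lfloor(u''-u')/\delta\rfloor-2$. Map each $a\in\mathsf A$ to $n^{-u''}q\ell^3Aa$, rounded to $n^{-u''}\mathbb Z^N$. These vectors have norm at most $n^{1/2-u'-\delta+o(1)}$.

As the list of $a$, take the vectors $w$ that correspond to $u_1(a),\dots,u_\nu(a)$. By \eqref{dig1}, the margin is at least
\[
\tfrac12c_0n^{-u''}\ell^3\sqrt k-n^{1/2-u''}\ge n^{1/2-u''}\ell^2 .
\]
In particular the map is injective. Finally, $\ln|\mathsf A|\ge k\nu\delta\ell-O(n)$, which suffices for small $\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L.gv}]
For each $\lambda$, the number of $v\in Q^{-1}\mathbb Z^N$ with $\sum_j\lambda_j^2v_j^2\le\eta^2N$ is at most
\[
e^N\prod_j\sum_{i\in\mathbb Z}e^{-(\lambda_ji/(\eta Q))^2}\le e^N\prod_j\frac{3\eta Q}{\lambda_j}.
\]
Select points greedily, each time deleting all points at such a difference for some $\lambda\in\Lambda$.
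\end{proof}

\section{Proofs of Lemmas \ref{L.cross}--\ref{L.smooth}}\label{A.conv}

\begin{proof}[Proof of Lemma~\ref{L.cross}]
We adapt the counting proof of the Sauer--Shelah lemma; see \cite{DSS} for a related large-alphabet version. A set $A\subset[q]^2$ contains at least $|A|-4q$ crosses, because every point that is not extreme in its row or column is a center.

A \emph{pattern} is a set $T$ together with a cross for each $j\in T$. Give it weight $(4q)^{F-|T|}$. Say that it \emph{occurs} in $\mathsf B$ if the product of its crosses lies in the projection of $\mathsf B$ onto $T$. The empty pattern occurs if $\mathsf B$ is nonempty. We show by induction on $F$ that the occurring patterns have total weight at least $|\mathsf B|$. The case $F=0$ is clear.

Slice $\mathsf B$ by its first symbol. Fix a pattern on the other coordinates, and let $A$ be the set of symbols in whose slices it occurs. Its total weight over the slices is $|A|(4q)^{F-1-|T|}$. If $A$ is nonempty, the pattern occurs in $\mathsf B$ with weight $4q\cdot(4q)^{F-1-|T|}$. So do at least $|A|-4q$ extensions of it by a cross in $A$, each with weight $(4q)^{F-1-|T|}$. Summing over patterns completes the induction.

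There are at most $q^6$ crosses, and hence at most $2^Fq^{6t}$ occurring patterns. Each has weight at most $(4q)^F$.
\end{proof}

For the remaining proofs, let $I(\tau)$ be the mutual information between a bounded vector and its observation $W_\tau$. Let $\Sigma_\tau$ be the posterior covariance matrix, and put $m(\tau)=\EE\operatorname{tr}\Sigma_\tau$. We use the identities \cite{GSV,PP}
\begin{equation}\label{immse}
I'(\tau)=\tfrac12m(\tau),\qquad m'(\tau)=-\EE\operatorname{tr}\Sigma_\tau^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{L.post}]
The idea comes from stochastic localization \cite{Eldan,EM}. Put $\hat V=\EE[V|W_\tau]$. With fresh noise $Z$, define
\[
\delta_V(\tau)=\EE\,D\big(P_{V+Z|W_\tau}\,\|\,N(\hat V,I)\big).
\]
Then $\delta_V(\tau)=\frac12m(\tau)-I(V;V+Z|W_\tau)$. The pair $(W_\tau,V+Z)$ is equivalent to an observation at time $\tau+1$. So \eqref{immse} gives
\[
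\delta_V(\tau)=\tfrac12m(\tau)-\tfrac12\!\int_\tau^{\tau+1}\!\!m\le\tfrac12\big(m(\tau)-m(\tau+1)\big).
\]
The integral over $\tau$ is therefore at most $\frac12m(0)\le\frac12\EE\|V\|^2$.

Given $W_\tau$, each test accepts $\hat V+Z$ with probability at most $\EE[f(V)|W_\tau]$ plus the total variation distance between the two laws above. Take the maximum over the tests, and then apply the inequalities of Pinsker and Jensen.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L.smooth}]
The hypothesis gives $\EE\|X\|^2=k+O(k/\ell^2)$. By convexity of relative entropy, the law of $W_\tau$ has relative entropy at most $\frac\tau2\EE\|X-G\|^2$ with respect to $N(0,\tau(1+\tau)I)$. Hence, uniformly on $[1,2]$, its differential entropy is
\[
\mathsf h(W_\tau)=\tfrac k2\ln\big(2\pi e\,\tau(1+\tau)\big)+O(k/\ell^2).
\]
Consequently $I(\tau)=\frac k2\ln(1+\tau)+O(k/\ell^2)$.

Put $a=1/(1+\tau)$. By \eqref{immse},
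\[
\Phi(\tau):=\EE\operatorname{tr}(\Sigma_\tau-aI)^2=-2I''(\tau)-4aI'(\tau)+ka^2 .
\]
The right side vanishes if $I(\tau)$ is replaced by $\frac k2\ln(1+\tau)$. Let $\phi$ be a fixed smooth probability density supported in $(1,2)$. Integration by parts gives $\int\phi\,\Phi=O(k/\ell^2)$. Since $\Phi\ge0$, we have $\Phi(\tau)=O(k/\ell^2)$ on a set of measure bounded away from zero. Fix such a $\tau$.

The map $y\mapsto\EE[X|W_\tau=y]+y/n$ is the gradient of the strongly convex function
\[
\ln\EE e^{\ip yX-\tau\|X\|^2/2}+\|y\|^2/(2n).
\]
It is therefore a diffeomorphism, and its Jacobian matrix is $\Sigma_\tau+I/n$. For every $\sigma\ge0$,
\[
\ln(\sigma+1/n)\ge\ln a-C|\sigma-a|-C\ell(\sigma-a)^2 ,
\]
as one sees by treating $\sigma\ge a/2$ and $\sigma<a/2$ separately. Summing over the eigenvalues of $\Sigma_\tau$ gives
\begin{align*}
\mathsf h(\Psi)&\ge\mathsf h(W_\tau)+k\ln a-C\sqrt{k\Phi}-C\ell\Phi\\
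&=\tfrac k2\ln\big(2\pi e\tfrac\tau{1+\tau}\big)-o(k).
\end{align*}
Also $|m(\tau)-ka|\le\sqrt{k\Phi}=o(k)$. Hence
\[
\EE\|\Psi\|^2=\EE\|X\|^2-m(\tau)+o(k)=k\tfrac\tau{1+\tau}+o(k).
\]
These two estimates give the claimed relative entropy.
\end{proof}

\end{document}
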